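# The Worst-Case Strength of Block Extraction for Quadratic Programs with On-Off Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study relaxations of quadratic programs with on-off constraints that extract blocks from a positive definite Hessian and convexify each block exactly. We ask what fraction of the gap between the continuous relaxation and the convex hull they close, in the worst case over all points and all variable upper bounds. For every Hessian and every partition into $2\times2$ blocks, the best such guarantee equals the value of a small semidefinite program. Its solution is an optimal extraction, and tuning the extraction to the instance cannot improve the guarantee. For disjoint blocks of order $k$, an eigenvalue determines the guarantee up to a factor $k$. Finally, a fixed family of overlapping $2\times2$ blocks has guarantee $\gamma$ only if the Hessian dominates $\gamma^5/928$ times its block-diagonal part, for some partition into blocks of order at most $4/\gamma$. Blocks of order $1/\gamma$ can be necessary.

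## 1 Introduction

The object of our study is the mixed-integer set

$$X(Q,u)=\{(x,z,v)\in\mathbb R^n\times\{0,1\}^n\times\mathbb R \mid v\ge x^TQx,\ 0\le x_j\le u_jz_j\ \ \forall j\in N\},\tag{1}$$

where $N=\{1,\dots,n\}$, $u>0$, and $Q$ is positive definite throughout. Such sets occur in portfolio selection with a limit on the number of assets [2].

For diagonal $Q$, the perspective reformulation gives the convex hull of (1) [5, 8]. For general $Q$, Frangioni and Gentile [5, 6] apply it to a diagonal matrix $D$ with $0\preceq D\preceq Q$, and Zheng et al. [14] tune $D$ to the instance. Wei [13] bounds the quality of a diagonal relaxation of a related cardinality problem in terms of eigenvalues.

Jeon, Linderoth and Miller [10] extract a $2\times2$ block-diagonal matrix instead, chosen by a semidefinite program (SDP) with hand-set weights. In their experiments the blocks are sometimes much stronger than the diagonal and sometimes weaker. They conclude that the method may be effective when $Q$ is close to block-diagonal. Frangioni et al. [7] allow the blocks to overlap. Han et al. [9] optimize over all overlapping $2\times2$ blocks with a lifted SDP for the set without upper bounds, and Anstreicher and Burer [1] describe the lifted hull of one bounded block.

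These works show how to convexify blocks. We ask what an extraction is *guaranteed* to achieve on a given matrix, and whether closeness to block-diagonal is necessary. To our knowledge, neither question has been studied.

To state them, call $\omega=(x,z,u)$ a *point* if $u>0$, $z\in[0,1]^n$ and $0\le x_j\le u_jz_j$ for all $j$. For $A\succeq0$, the distance from the continuous relaxation to the convex hull at $\omega$ is

$$g_A(\omega)\overset{\text{def}}{=}\min\{v\mid (x,z,v)\in\operatorname{conv}X(A,u)\}-x^TAx .$$

A *decomposition* of $Q$ is a family $\mathcal B=(B^C)$ of positive semidefinite matrices, indexed by subsets $C\subseteq N$, such that $B^C$ vanishes outside $C\times C$ and $R=Q-\sum_CB^C\succeq0$. It gives the relaxation

$$v\ge x^TRx+\sum_Cs_C,\qquad (x,z,s_C)\in\operatorname{conv}X(B^C,u)\quad\forall C.\tag{2}$$

The least $v$ allowed by (2) is $x^TQx+\sum_Cg_{B^C}(\omega)$. The *guarantee* $\gamma(\mathcal B)$ is the largest $\gamma$ such that

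$$\sum_Cg_{B^C}(\omega)\ge\gamma\,g_Q(\omega)\qquad\text{for all points }\omega.\tag{3}$$

The worst case in (3) ranges over $u$ as well. Equivalently, we may fix $u=e$, the all-ones vector, as in [10], and range over all positive diagonal rescalings of $Q$ and $\mathcal B$. For a portfolio, this means that the correlations are fixed and the volatilities are arbitrary.

For a partition $\Pi$ of $N$, let $A_\Pi=\sum_{C\in\Pi}A_C$, where $A_C$ agrees with $A$ on $C\times C$ and is zero elsewhere. A *$\Pi$-extraction* is a matrix $B=B_\Pi$ with $0\preceq B\preceq Q$. We write $\gamma(B)$ for the guarantee of its blocks. Closeness to block-diagonal will be measured by the generalized eigenvalue

$$\lambda(Q,\Pi)\overset{\text{def}}{=}\max\{\lambda\mid \lambda Q_\Pi\preceq Q\}.$$

Section 2 develops the properties of $g$ that we need. In Section 3, we compute the best guarantee exactly for disjoint blocks of order two, and within a factor $k$ for disjoint blocks of order $k$. In Section 4, we show that a fixed decomposition into overlapping pairs has a good guarantee only if $\lambda(Q,\Pi)$ is large for a partition into small blocks. The same holds for overlapping blocks of any fixed order if $Q$ is scaled diagonally dominant. Section 5 applies the results to examples.

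## 2 Properties of the Gap Function

### 2.1 A Probabilistic Description

We use the standard reading of a convex combination as an expectation. A random vector $\xi$ is *admissible* for $\omega$ if

$$\mathbb E\xi_j=x_j,\qquad 0\le\xi_j\le u_j,\qquad \Pr(\xi_j>0)\le z_j\qquad\forall j\in N.$$

These conditions involve one coordinate at a time, so every coupling of admissible coordinates is admissible. We write $\langle A,Y\rangle=\operatorname{tr}(AY)$.

**Lemma 2.1.** *For $A\succeq0$, $g_A(\omega)=\min\{\langle A,\operatorname{Cov}\xi\rangle\mid\xi\text{ admissible for }\omega\}$.*

*Proof.* A representation of $(x,z,v)$ as a convex combination of elements of $X(A,u)$ defines an admissible $\xi$ with $\mathbb E\xi^TA\xi\le v$.

Conversely, let $\xi$ be admissible. Switching on additional indicators at random gives a binary vector $\zeta$ with $\mathbb E\zeta=z$ and $\xi_j\le u_j\zeta_j$. The set $\operatorname{conv}X(A,u)$ is closed, being the sum of a compact set and a ray. It therefore contains $(x,z,\mathbb E\xi^TA\xi)$. Finally, $\mathbb E\xi^TA\xi=x^TAx+\langle A,\operatorname{Cov}\xi\rangle$. □

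**Lemma 2.2.** *Let $A,A'\succeq0$ and $t\ge0$. At every point,*

1. *$g_{tA}=tg_A$ and $g_{A+A'}\ge g_A+g_{A'}$;*
2. *$g_{A_\Pi}=\sum_{C\in\Pi}g_{A_C}\ge g_A$ for every partition $\Pi$.*

*Proof.* Part 1 holds because $g_A$ is a minimum of linear functions of $A$.

For part 2, draw the coordinates in each $C\in\Pi$ from a minimizer for $A_C$, independently across blocks. The resulting vector is admissible and has block-diagonal covariance. Hence both $g_A$ and $g_{A_\Pi}$ are at most $\sum_Cg_{A_C}$. Part 1 gives $g_{A_\Pi}\ge\sum_Cg_{A_C}$. □

In particular, $\gamma(\mathcal B)\le1$, and the left side of (3) equals $g_B$ for a $\Pi$-extraction $B$.

The guarantee carries over to root bounds. Fix $u$, and minimize $v$ plus a linear function of $(x,z)$ subject to feasible closed convex side constraints on $(x,z)$. Let $\phi_R$, $\phi_{\mathcal B}$ and $\phi_X$ be the values obtained from the continuous relaxation, from (2), and from $\operatorname{conv}X(Q,u)$. Without side constraints, $\phi_X$ is the mixed-integer optimum.

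**Proposition 2.1.** *We have $\phi_{\mathcal B}-\phi_R\ge\gamma(\mathcal B)(\phi_X-\phi_R)$. No larger constant is valid for all $u$ and all side constraints.*

*Proof.* Let $\gamma=\gamma(\mathcal B)$. By (3), at each point the objective of (2) is at least $1-\gamma$ times the objective of the continuous relaxation plus $\gamma$ times that of the hull. Minimizing gives the inequality. For the second claim, let the side constraints fix $(x,z)$. □

### 2.2 Test Points

Our upper bounds use points at which each variable is forced to take two values, one of them rarely. Only the coupling remains free.

**Lemma 2.3.** *Let $w\in\mathbb R^n$ have no zero entry, and let $\beta\in(0,1)^n$. There is a point whose admissible vectors are exactly*

$$\xi_j=x_j+w_j(\mathbf 1_{E_j}-\beta_j)/\sqrt{\beta_j},$$

*where $E_1,\dots,E_n$ are any events with $\Pr(E_j)=\beta_j$. For these vectors,*

$$\operatorname{Cov}(\xi_i,\xi_j)=w_iw_j\big(c_{ij}-\sqrt{\beta_i\beta_j}\big),\qquad 0\le c_{ij}\le\sqrt{\frac{\min\{\beta_i,\beta_j\}}{\max\{\beta_i,\beta_j\}}},\tag{4}$$

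*and the upper bound is attained when $E_i$ and $E_j$ are nested.*

*Proof.* Let $u_j=|w_j|/\sqrt{\beta_j}$. Set $z_j=\beta_j$ if $w_j>0$ and $z_j=1-\beta_j$ if $w_j<0$, and let $x_j=u_jz_j$. Admissibility forces $\xi_j=u_j$ with probability $z_j$ and $\xi_j=0$ otherwise. Take $E_j=\{\xi_j=u_j\}$ if $w_j>0$ and $E_j=\{\xi_j=0\}$ if $w_j<0$. Then (4) holds with $c_{ij}=\Pr(E_i\cap E_j)/\sqrt{\beta_i\beta_j}$. □

By (4), variables whose probabilities $\beta_j$ have different orders of magnitude are nearly uncorrelated under every coupling. We will give each block its own order of magnitude.

## 3 Disjoint Blocks

Fix a partition $\Pi$. To cover methods that tune the extraction to the instance, as [14] does in the diagonal case, define

$$\gamma^*(Q,\Pi)\overset{\text{def}}{=}\inf_{\omega:\,g_Q(\omega)>0}\ \sup\Big\{\frac{g_B(\omega)}{g_Q(\omega)}\ \Big|\ B\text{ a }\Pi\text{-extraction}\Big\}.$$

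Here $B$ is chosen after the point is known, so $\gamma(B)\le\gamma^*(Q,\Pi)$ for every fixed $B$.

### 3.1 Blocks of Order Two

Suppose that every block has one or two elements, and let $M$ be the set of pairs in $\Pi$. For $p\in[0,1]^M$, let $Q(p)$ have the same diagonal as $Q$, the entries $p_{ij}Q_{ij}$ for $\{i,j\}\in M$, and zeros elsewhere. Define

$$\theta(Q,\Pi)\overset{\text{def}}{=}\max\{\theta\mid\theta Q(p)\preceq Q,\ p\in[0,1]^M\}.$$

Substituting $q=\theta p$ turns this into the SDP

$$\begin{aligned}\max\quad&\theta\\ \text{s.t.}\quad&Q-\theta\operatorname{Diag}(Q)-\sum_{\{i,j\}\in M}q_{ij}Q_{ij}(e_ie_j^T+e_je_i^T)\succeq0,\\ &0\le q_{ij}\le\theta\quad\forall\{i,j\}\in M,\end{aligned}\tag{5}$$

where $\operatorname{Diag}(Q)$ is the diagonal part of $Q$. It has at most $n/2+1$ variables. Theorem 3.1 shows that it solves the extraction problem.

**Theorem 3.1.** *Let $Q\succ0$ and let $\Pi$ have blocks of order at most two. If $(\theta,p)$ is optimal, then $B^*=\theta Q(p)$ satisfies*

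$$\gamma(B^*)=\gamma^*(Q,\Pi)=\theta(Q,\Pi).$$

*Proof.* We first show $\gamma(B^*)\ge\theta$. On a pair $C=\{i,j\}$,

$$B^*_C=\theta\big(p_{ij}Q_C+(1-p_{ij})\operatorname{Diag}(Q_C)\big)\succeq0 .$$

Lemma 2.2 gives $g_{\operatorname{Diag}(Q_C)}\ge g_{Q_C}$, and hence $g_{B^*_C}\ge\theta g_{Q_C}$. This also holds on singletons. Summing over the blocks and using Lemma 2.2 again gives $g_{B^*}\ge\theta g_Q$.

It remains to show $\gamma^*(Q,\Pi)\le\theta$. Let $\mathcal Y=\{Y\succeq0\mid\langle Q,Y\rangle=1\}$, which is compact and convex. By the minimax theorem,

$$\frac1\theta=\min_{p\in[0,1]^M}\max_{Y\in\mathcal Y}\langle Q(p),Y\rangle=\max_{Y\in\mathcal Y}\mu(Y),$$

where

$$\mu(Y)=\sum_{j\in N}Q_{jj}Y_{jj}+2\sum_{\{i,j\}\in M}\min\{0,Q_{ij}Y_{ij}\}.$$

Fix $\epsilon>0$. Perturbing a maximizer gives $Y\succ0$ with no zero entry and $\langle Q,Y\rangle\le(\theta+\epsilon)\mu(Y)$.

Number the blocks $C_1,C_2,\dots$ and let $\tau\in(0,1)$. If $C_\ell=\{i,j\}$, put $\rho_\ell=|Y_{ij}|/\sqrt{Y_{ii}Y_{jj}}\in(0,1)$ and

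$$w_i=\sqrt{Y_{ii}},\qquad w_j=\operatorname{sign}(Y_{ij})\sqrt{Y_{jj}},\qquad\beta_i=\tau^\ell,\qquad\beta_j=\rho_\ell^2\tau^\ell .$$

If $C_\ell=\{i\}$, define $w_i$ and $\beta_i$ in the same way. Let $\omega_\tau$ be the point given by Lemma 2.3. As $\tau\to0$, (4) shows that, uniformly over admissible $\xi$:

1. $\operatorname{Var}\xi_j=Y_{jj}+o(1)$ for all $j$;
2. $\operatorname{Cov}(\xi_i,\xi_j)=o(1)$ if $i$ and $j$ lie in different blocks;
3. $\operatorname{Cov}(\xi_i,\xi_j)=t_{ij}Y_{ij}+o(1)$ if $\{i,j\}=C_\ell$, where $t_{ij}=c_{ij}/\rho_\ell\in[0,1]$.

Therefore $g_Q(\omega_\tau)\ge\mu(Y)-o(1)$.

Nesting the two events of each pair gives $t_{ij}=1$, and thus an admissible vector with covariance $Y_\Pi+o(1)$. For every $\Pi$-extraction $B$, it follows that

$$g_B(\omega_\tau)\le\langle B,Y_\Pi\rangle+o(1)=\langle B,Y\rangle+o(1)\le\langle Q,Y\rangle+o(1).$$

The error is uniform in $B$, since the extractions form a bounded set. Letting $\tau\to0$ gives $\gamma^*(Q,\Pi)\le\theta+\epsilon$. □

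The theorem also tells us how much pairing can gain over diagonal extraction.

**Corollary 3.1.** *Let $\lambda_1$ be the least eigenvalue of the correlation matrix $(Q_{ij}/\sqrt{Q_{ii}Q_{jj}})$. The best guarantee of diagonal extraction is $\lambda_1$, and $\lambda_1\operatorname{Diag}(Q)$ attains it. If the correlations within the pairs of $\Pi$ are at most $\rho<1$ in absolute value, then*

$$\lambda_1\le\theta(Q,\Pi)\le\frac{\lambda_1}{1-\rho}.$$

*Proof.* The first claim is Theorem 3.1 with $M=\emptyset$. For the lower bound, take $p=0$. For the upper bound, note that $Q(p)\succeq(1-\rho)\operatorname{Diag}(Q)$ for all $p$. □

### 3.2 Blocks of Order k

For larger blocks, the same test points determine the guarantee up to a factor independent of $n$.

**Theorem 3.2.** *Let $Q\succ0$, let $\Pi$ have blocks of order at most $k$, and let $\lambda=\lambda(Q,\Pi)$. Then*

$$\lambda\le\gamma(\lambda Q_\Pi)\le\gamma^*(Q,\Pi)\le k\lambda .$$

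*Proof.* The first inequality follows from Lemma 2.2, and the second from the definitions.

For the third, fix $\epsilon>0$ and choose $w$ with no zero entry such that $w^TQw\le(\lambda+\epsilon)w^TQ_\Pi w$. Apply Lemma 2.3 with $\beta_j=\tau^\ell$ for $j\in C_\ell$. As before, covariances between different blocks are $o(1)$ as $\tau\to0$.

Consider $C=C_\ell$ and put $\beta=\tau^\ell$. For an admissible $\xi$, let $h=\beta^{-1/2}\sum_{j\in C}w_j\mathbf 1_{E_j}e_j$. This vector differs from $\xi$ on $C$ by a constant, and it vanishes outside an event of probability at most $k\beta$. The Cauchy–Schwarz inequality gives

$$\beta\,w^TQ_Cw=(\mathbb Eh)^TQ_C(\mathbb Eh)\le k\beta\,\mathbb E\,h^TQ_Ch .$$

Thus $\langle Q_C,\operatorname{Cov}\xi\rangle\ge(1/k-\beta)\,w^TQ_Cw$. Summing over the blocks gives $g_Q\ge w^TQ_\Pi w/k-o(1)$.

Taking all events in each block equal gives covariance $(ww^T)_\Pi+o(1)$. Hence $g_B\le w^TBw+o(1)\le w^TQw+o(1)$, uniformly over $\Pi$-extractions. We conclude that $\gamma^*(Q,\Pi)\le k(\lambda+\epsilon)$. □

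The factor $k$ cannot be reduced. For $Q=\delta I+(1-\delta)ee^T$ with $0<\delta<1$ and two blocks of order $k$, we have $\lambda(Q,\Pi)=\delta/(\delta+k(1-\delta))$. The extraction $\delta I$ has guarantee $\delta$, and the ratio tends to $k$ as $\delta\to0$.

## 4 Overlapping Blocks

### 4.1 Mixing Pairings

If blocks may overlap, there is no need to search for the best pairing. Extend the notation $Q(p)$ to vectors $p$ indexed by all pairs, and let $\mathcal M$ be the matching polytope of the complete graph on $N$. Consider

$$\max\{\theta\mid\theta Q(p)\preceq Q,\ p\in\mathcal M\}.\tag{6}$$

This problem is convex in $(\theta,\theta p)$, and separation over $\mathcal M$ takes polynomial time [4, 12]. Averaging over partitions has also been used in block preconditioning [11].

**Proposition 4.1.** *Let $(\theta,p)$ solve (6). The decomposition*

$$B^{\{i,j\}}=\theta p_{ij}Q_{\{i,j\}},\qquad B^{\{j\}}=\theta\Big(1-\sum_{i\ne j}p_{ij}\Big)Q_{\{j\}}$$

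*has guarantee at least $\theta$. Moreover, $\theta\ge\gamma^*(Q,\Pi)$ for every $\Pi$ with blocks of order at most two.*

*Proof.* The blocks sum to $\theta Q(p)$. Write $p$ as a convex combination of matchings, and regard each matching as a partition $\Pi$ with weight $\nu_\Pi$. By Lemma 2.2,

$$\sum_Cg_{B^C}=\theta\sum_\Pi\nu_\Pi\,g_{Q_\Pi}\ge\theta g_Q.$$

The last claim follows from Theorem 3.1, since $[0,1]^M\subseteq\mathcal M$ for every matching $M$. □

### 4.2 Necessity of Block-Diagonal Structure

Overlapping pairs can reproduce exactly many matrices with a connected sparsity graph, so one might expect them to escape the obstruction in Theorem 3.2. We show that they do so only to a limited extent.

For $A\succ0$, let $\Delta(A)$ be the diagonal matrix with entries $1/(A^{-1})_{jj}$. Our first step tests a decomposition at points where one variable is switched and all others are free to compensate.

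**Lemma 4.1.** *If $\mathcal B$ has blocks of order at most $k$ and $\gamma(\mathcal B)\ge\gamma$, then $\sum_CB^C\succeq(\gamma/k)\,\Delta(Q)$.*

*Proof.* For $A\succeq0$, let $s_i(A)=\min\{h^TAh\mid h_i=1\}$. Then $A\succeq s_i(A)e_ie_i^T$ and $s_i(Q)=\Delta(Q)_{ii}$. Also, $s_i(B^C)=0$ if $i\notin C$.

Fix $i$. Take $u_i=1$ and $x_i=z_i=1/2$, and for $j\ne i$ take $z_j=1$, $x_j=K$ and $u_j=2K$. Every admissible vector has $|\xi_i-x_i|=1/2$, so $g_A\ge s_i(A)/4$.

If $h$ attains $s_i(A)$ and $K$ is large, then $x\pm h/2$ with equal probabilities is admissible, so equality holds. One value of $K$ serves for $Q$ and all the $B^C$. Thus (3) gives

$$\sum_Cs_i(B^C)\ge\gamma\,s_i(Q)\qquad\forall i\in N.$$

Averaging $B^C\succeq s_i(B^C)e_ie_i^T$ over $i\in C$ gives $B^C\succeq\frac1k\sum_is_i(B^C)e_ie_i^T$. Summing over $C$ completes the proof. □

A matrix $L\succeq0$ is *scaled diagonally dominant* if $TLT$ is diagonally dominant for some positive diagonal matrix $T$. Boman et al. [3] prove that these are exactly the sums of positive semidefinite matrices each supported on at most two indices. For such matrices, a bound like that of Lemma 4.1 forces block structure. We find the blocks by clustering the correlations of the inverse.

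**Lemma 4.2.** *Let $L\succ0$ be scaled diagonally dominant, and suppose $L\succeq\alpha\Delta(L)$ with $0<\alpha\le1$. There is a partition $\Pi$ with blocks of order at most $2/\alpha$ such that $L_\Pi\preceq29\alpha^{-3}L$.*

*Proof.* The statement is invariant under diagonal scaling, so we may assume that $L$ is diagonally dominant. Let $G=L^{-1}$, and let $\Gamma$ be the matrix with entries $r_{ij}=G_{ij}/\sqrt{G_{ii}G_{jj}}$. Inverting the hypothesis gives $\Gamma\preceq I/\alpha$. Hence $\Gamma^2\preceq\Gamma/\alpha$, and

$$\sum_{j\in N}r_{ij}^2\le1/\alpha\qquad\forall i\in N.\tag{7}$$

*The partition.* Let $m=\lfloor2/\alpha\rfloor+1\le3/\alpha$ and $\eta=1-\cos(\pi/(2m))$. Since $1-\cos t\ge4t^2/\pi^2$ on $[0,\pi/2]$, we have $\eta\ge1/m^2\ge\alpha^2/9$. Join $i$ and $j$ if $|r_{ij}|>1-\eta$, and let $\Pi$ consist of the components of this graph.

View $\Gamma$ as the Gram matrix of unit vectors. The lines spanned by adjacent vectors make an angle less than $\pi/(2m)$. Suppose that a component has at least $m$ vertices. It contains a tree on $m$ vertices, whose center $i$ is within $m/2$ edges of each of them. By the triangle inequality for angles between lines, these $m$ vertices satisfy $r_{ij}^2\ge\cos^2(\pi/4)=1/2$. Since $m/2>1/\alpha$, this contradicts (7). So every block has order at most $m-1\le2/\alpha$.

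*The entries between blocks.* Let $a_{ij}=|L_{ij}|$, and choose $\sigma_{ij}\in\{-1,1\}$ with $L_{ij}=-\sigma_{ij}a_{ij}$. By diagonal dominance, there are $d_j\ge0$ with

$$y^TLy=\sum_{i<j}a_{ij}(y_i-\sigma_{ij}y_j)^2+\sum_jd_jy_j^2.\tag{8}$$

The unique minimizer of (8) subject to $y_i=1$ is $Ge_i/G_{ii}$. Truncating its entries to $[-1,1]$ increases no term of (8). This gives the classical maximum principle $|G_{ij}|\le G_{ii}$. Furthermore,

$$1=(LG)_{ii}\ge\sum_{j\ne i}a_{ij}\big(G_{ii}-|G_{ij}|\big),\tag{9}$$

and every term on the right is nonnegative.

Order each pair of indices in different blocks as $(i,j)$ with $G_{ii}\ge G_{jj}$, breaking ties arbitrarily. Let $O$ be the set of these ordered pairs. For $(i,j)\in O$,

$$|G_{ij}|\le(1-\eta)\sqrt{G_{ii}G_{jj}}\le(1-\eta)G_{ii}.$$

Hence (9) implies

$$\sum_{j:(i,j)\in O}a_{ij}\le\frac1{\eta\,G_{ii}}\qquad\forall i\in N.\tag{10}$$

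*The comparison.* Expanding $(2y_i-\sigma_{ij}y_j)^2\ge0$ shows that $2\sigma_{ij}y_iy_j\le3y_i^2+(y_i-\sigma_{ij}y_j)^2$. Using (10), (8) and the hypothesis, we obtain

$$y^T(L_\Pi-L)y=\sum_{(i,j)\in O}2a_{ij}\sigma_{ij}y_iy_j\le\frac3\eta\,y^T\Delta(L)y+y^TLy\le\Big(\frac{27}{\alpha^3}+1\Big)y^TLy .$$

Thus $L_\Pi\preceq(2+27\alpha^{-3})L\preceq29\alpha^{-3}L$. □

We can now prove the converse. Note that part 1 makes no structural assumption on $Q$.

**Theorem 4.1.** *Let $Q\succ0$, and let $\mathcal B$ be a decomposition into possibly overlapping blocks of order at most $k$, with $\gamma(\mathcal B)\ge\gamma>0$.*

1. *If $k=2$, there are a partition $\Pi$ with blocks of order at most $4/\gamma$ and a $\Pi$-extraction $B$ such that*
$$\gamma(B)\ge\frac{\gamma^4}{232}\qquad\text{and}\qquad Q\succeq\frac{\gamma^5}{928}\,Q_\Pi .$$
2. *If $k$ is arbitrary and $Q$ is scaled diagonally dominant, there is a partition $\Pi$ with blocks of order at most $2k/\gamma$ such that*
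$$Q\succeq\frac{\gamma^3}{29k^3}\,Q_\Pi .$$

*Proof.* Let $L=\sum_CB^C$. By Lemma 4.1, $Q\succeq L\succeq(\gamma/k)\Delta(Q)$. Part 2 follows by applying Lemma 4.2 to $Q$ with $\alpha=\gamma/k$.

Now let $k=2$. The matrix $L$ is positive definite, and it is scaled diagonally dominant by [3]. Since $L\preceq Q$, we have $\Delta(L)\preceq\Delta(Q)$, so $L\succeq(\gamma/2)\Delta(L)$.

Lemma 4.2 gives a partition with blocks of order at most $4/\gamma$ such that $B=(\gamma^3/232)L_\Pi\preceq L\preceq Q$. By Lemma 2.2,

$$g_{L_\Pi}\ge g_L\ge\sum_Cg_{B^C}\ge\gamma\,g_Q ,$$

so $\gamma(B)\ge\gamma^4/232$. Finally, Theorem 3.2 gives $\gamma(B)\le(4/\gamma)\lambda(Q,\Pi)$, which is the bound on $Q$. □

Together, Theorems 3.2 and 4.1 give a dichotomy for any family of positive definite matrices. If fixed overlapping pairs achieve a guarantee bounded away from zero, then so do disjoint blocks of bounded order. The latter happens if and only if each matrix satisfies $Q\succeq cQ_\Pi$ for some partition, with $c>0$ and the block order bounded uniformly over the family.

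### 4.3 Tightness of the Block Order

The order $4/\gamma$ in Theorem 4.1 is best possible up to the factor 4. For $n\ge2$ and $\delta>0$, define

$$x^TB^{\{i,j\}}x=(x_i-x_j)^2+\delta(x_i^2+x_j^2),\qquad Q=\sum_{i<j}B^{\{i,j\}}.$$

**Proposition 4.2.** *This decomposition has guarantee at least $1/n$ for every $\delta>0$. However, every partition $\Pi\ne\{N\}$ has $\lambda(Q,\Pi)\le n\delta/2$ and $\gamma^*(Q,\Pi)\le n^2\delta/2$.*

*Proof.* Such a partition separates at least $n-1$ pairs. Thus $e^TQ_\Pi e\ge2(n-1)$, while $e^TQe=n(n-1)\delta$. This bounds $\lambda(Q,\Pi)$, and Theorem 3.2 then bounds $\gamma^*(Q,\Pi)$.

For the first claim, fix a point and relabel so that $z_1=\min_jz_j$. For each $j\ge2$, take a minimizer $(\xi_1,\xi_j)$ in Lemma 2.1 for $B^{\{1,j\}}$, and modify it in two steps.

1. Replace both variables by their quantile functions on $(0,1)$. This preserves their distributions and, by the rearrangement inequality, does not decrease their covariance. The pair remains optimal because the off-diagonal entry is negative. Now $\xi_1$ vanishes on $(0,1-z_1)$, and $\xi_j$ vanishes on $(0,1-z_j)$.
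2. On the interval $(1-z_1,1)$, replace both functions by their averages over that interval. The interval does not meet $(0,1-z_j)$, so the pair remains admissible. It remains optimal by Jensen's inequality.

After these steps, $\xi_1$ equals $x_1/z_1$ on $(1-z_1,1)$ and is zero elsewhere, whichever $j$ we started from. (If $z_1=0$, it is identically zero.) The pairs therefore combine into one admissible vector $\xi$.

For $f=\xi-x$, we have $\sum_{i<j}(f_i-f_j)^2\le n\sum_{j\ge2}(f_j-f_1)^2$ and $(n-1)\sum_jf_j^2\le n\sum_{j\ge2}(f_1^2+f_j^2)$. Hence $f^TQf\le n\sum_{j\ge2}f^TB^{\{1,j\}}f$. Taking expectations gives $g_Q\le n\sum_{j\ge2}g_{B^{\{1,j\}}}$. □

## 5 Examples

### 5.1 Matrix Decomposition

Let $n\ge4$ be even and let $\Pi$ consist of pairs. Let $Q$ have unit diagonal, entries $a$ within pairs and entries $b$ between pairs, where $0\le b<a<1$. The matrix $B=Q-bee^T$ is feasible in (5) with $\theta=1-b$ and $q_{ij}=1-b/a$.

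This solution is optimal. Test the constraint of (5) on the first two pairs with the vectors $(1,-1,0,0)$, $(0,0,1,-1)$ and $(1,1,-1,-1)$. Adding the three inequalities gives $\theta\le1-b$. So pairing guarantees exactly $1-b$, whereas Corollary 3.1 gives $1-a$ for diagonal extraction. Since $q_{ij}<\theta$ when $b>0$, the optimal blocks are then not multiples of the blocks of $Q$.

The customary objective of maximizing the trace [6] can have guarantee zero. Let $n=5$, and let $Q$ have unit diagonal, $Q_{1j}=Q_{j1}=0.3$ for $j\ge2$, and zeros elsewhere. Then $\lambda_1=0.4$.

Write $R=Q-D$ and $t=\sum_{j\ge2}R_{jj}$. By a Schur complement, the least feasible $R_{11}$ for given $t$ is $1.44/t$. The condition $D_{11}\ge0$ forces $t\ge1.44$, and $t+1.44/t$ is increasing in that range. So the maximum-trace extraction has $D_{11}=0$. It closes none of the gap at $u=e$, $x=z=e_1/2$, although $0.4I$ closes at least 40% everywhere.

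### 5.2 The Four Cutting Surfaces

Our guarantees use the exact hull of each block. For a pair, this is the second-order-cone formulation in Proposition 2.1 of [10]. The four cutting surfaces of [10] cannot replace it.

To see this, take $u=e$ and a positive definite block with positive off-diagonal entry. Let $F$ be its lower triangular Cholesky factor, so $F_{21}>0$, and put $y=F^Tx$. The block contributes $t_1+t_2$, where $t_i\ge y_i^2$, and the four inequalities read

$$z_2t_2\ge y_2^2,\qquad z_2t_1\ge F_{21}^2x_2^2,\qquad z_1t_1\ge F_{11}^2x_1^2,\qquad(z_1+z_2)t_1\ge y_1^2 .$$

Let $x_2=z_2=1$ and $x_1=z_1=\beta$, with $0<\beta<\min\{1,F_{21}^2/F_{11}^2\}$, and set all other variables to zero. The choice $t_i=y_i^2$ satisfies all four inequalities, although $g_Q=Q_{11}\beta(1-\beta)>0$. At this point the cuts close none of the gap.

## 6 Conclusions

For a positive definite Hessian and a given pairing, the SDP (5) gives the exact worst-case strength of block extraction, together with an extraction that attains it. For larger disjoint blocks, $\lambda(Q,\Pi)$ gives the strength within a sharp factor $k$. Theorem 4.1 shows that a condition of the kind proposed in [10] is necessary for a dimension-free guarantee, even when a fixed family of pairs may overlap. All of these statements concern the worst case over points and upper bounds, and a particular instance may behave better.

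We do not expect the exponents in Theorem 4.1 to be optimal, and we do not know whether its second part holds without diagonal dominance. The theorem also does not cover overlapping decompositions that are re-optimized for each instance, as in [9].

## References

[1] K. M. Anstreicher and S. Burer. Quadratic optimization with switching variables: the convex hull for $n=2$. *Mathematical Programming*, 188:421–441, 2021.

[2] D. Bienstock. Computational study of a family of mixed-integer quadratic programming problems. *Mathematical Programming*, 74:121–140, 1996.

[3] E. G. Boman, D. Chen, O. Parekh, and S. Toledo. On factor width and symmetric H-matrices. *Linear Algebra and its Applications*, 405:239–248, 2005.

[4] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards*, 69B:125–130, 1965.

[5] A. Frangioni and C. Gentile. Perspective cuts for a class of convex 0-1 mixed integer programs. *Mathematical Programming*, 106:225–236, 2006.

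[6] A. Frangioni and C. Gentile. SDP diagonalizations and perspective cuts for a class of nonseparable MIQP. *Operations Research Letters*, 35:181–185, 2007.

[7] A. Frangioni, C. Gentile, and J. Hungerford. Decompositions of semidefinite matrices and the perspective reformulation of nonseparable quadratic programs. *Mathematics of Operations Research*, 45:15–33, 2020.

[8] O. Günlük and J. Linderoth. Perspective reformulations of mixed integer nonlinear programs with indicator variables. *Mathematical Programming*, 124:183–205, 2010.

[9] S. Han, A. Gómez, and A. Atamtürk. $2\times2$-convexifications for convex quadratic optimization with indicator variables. *Mathematical Programming*, 202:95–134, 2023.

[10] H. Jeon, J. Linderoth, and A. Miller. Quadratic cone cutting surfaces for quadratic programs with on-off constraints. *Discrete Optimization*, 24:32–50, 2017. Numbering follows the preprint of January 15, 2015.

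[11] C. Mendler-Dünner and A. Lucchi. Randomized block-diagonal preconditioning for parallel learning. arXiv:2006.13591, 2020.

[12] M. W. Padberg and M. R. Rao. Odd minimum cut-sets and $b$-matchings. *Mathematics of Operations Research*, 7:67–80, 1982.

[13] D. Wei. On two relaxations of quadratically-constrained cardinality minimization. arXiv:1210.5225, 2012.

[14] X. Zheng, X. Sun, and D. Li. Improving the performance of MIQP solvers for quadratic programs with cardinality and minimum threshold constraints: A semidefinite program approach. *INFORMS Journal on Computing*, 26:690–703, 2014.
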